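# Beyond Orthogonal Sections: Classifying the Geometric Flat Outputs of Systems with Two Unactuated Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanical system on a principal bundle has a *geometric flat output* when the group variables of some trivialization are a flat output. Welde, Kvalheim, and Kumar proved that this happens if the corresponding section is regular and orthogonal to a certain distribution. We give explicit conditions on the section that are both necessary and sufficient when the shape space has dimension at most two, with no restriction on the number of output derivatives. In dimension two, flat outputs fall into exactly five types near generic points. All five occur, and orthogonal sections are the first. The criterion extends to any dimension when the dynamics split into triangular stages of size at most two. We also give an obstruction that requires no candidate output and, under additional hypotheses, methods for finding the section. One example has a geometric flat output that is nonsingular at an equilibrium, although no nonzero vector satisfies the orthogonality condition. Another shows that a three-dimensional gimballed rocket with roll control has no configuration flat output.

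## I. Introduction

The trajectories of a *differentially flat* system can be recovered, without integration, from an output that may be prescribed freely [2]. This makes flatness valuable in planning for underactuated robots, especially when the output depends only on the configuration. It is difficult, however, to tell from a robot's inertia and actuation whether such an output exists.

Rathinam and Murray [3] settled this question for one unactuated degree of freedom, and recent work on configuration flat systems [6], [7] builds on that case. For higher underactuation, Sato and Iwai [4] gave a necessary condition and separate sufficient conditions. Knoll and Röbenack [5] treated linear conservative systems.

Welde, Kvalheim, and Kumar [1] brought symmetry into the problem. Their main theorem concerns a system with (broken) symmetry whose group has dimension equal to the number of inputs. It states that the group variables associated with a section are a flat output if the section is orthogonal to the *underactuation distribution* $\Delta$ and a certain Jacobian is generically nonsingular. A numerical search for such sections followed in [8]. The only necessary condition in [1] is a dimension count. Its authors asked for the gap to be closed, expected it to consist of outputs of higher order, and suggested a recursive construction. This leads to the following question:

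> *Which sections, orthogonal or not, yield flat group variables?*

Let $u$ be the number of unactuated degrees of freedom, which here is the dimension of the shape space. We prove the following.

1. **Classification (Theorem 1).** For $u=2$, the group variables are flat if and only if, near a generic point, they have one of five explicit types. The theorem of [1] describes the first type. For arbitrary $u$, the criterion remains necessary and sufficient for outputs whose dynamics split into triangular stages of width at most two. The result holds for all configuration outputs, equivariant or not.
2. **Conditions on the system alone (Theorem 2).** For $u=2$, there is a pointwise obstruction to configuration flatness. Under a rank hypothesis, the fibers of a flat output are determined by the system and at most one choice of line field.
3. **Construction (Theorem 3).** For arbitrary $u$, under involutivity, rank, and triangularity hypotheses, a pointwise test decides whether a recursively orthogonal local section exists for a given flag of unactuated directions. The section is then a composition of flows.

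**Table I.** Systems treated here that have no orthogonal section.

| System | $u$ | Outcome |
|---|---|---|
| Variable-inertia system | 2 | Flat output of Type V, with $\Delta=TQ$ |
| Quadrotor with slung load | 4 | Flat output with two stages of Type I |
| Chain of $n\ge3$ masses | $n-1$ | Flat output with $n-1$ stages of Type I |
| Spatial rocket | 2 | No configuration flat output |

Two ingredients are not new. Testing a given output by inverting the linearized dynamics is standard [9], [10], and so is back substitution in triangular systems (see [7] and its references). In particular, we claim no priority for the sufficiency of orthogonal stages, which may overlap with the sufficient conditions of [4]. Our main contribution is the exhaustive list of types and its consequences. To our knowledge, no such list was available beyond $u=1$. Stages of width three or more are not classified here.

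Sections II and III set up the geometry and introduce the examples. Section IV contains the theorems and applies them.

## II. Principal Bundle Geometry

All objects are smooth. Let a Lie group $G$ act freely and properly on $Q$, with projection $\pi:Q\to S=Q/G$ onto the *shape space*.

**Definition 1.** A *section* is a map $\sigma$ from an open subset of $S$ to $Q$ with $\pi\circ\sigma=\mathrm{id}$. Its *group variables* are the equivariant map $y$ defined by $y(g\cdot\sigma(s))=g$.

The pair $(\pi,y)$ is a trivialization. The distribution $HQ=\ker Ty$ is its *canonical flat connection*. It is invariant, involutive, complementary to the orbits, and tangent to the image of $\sigma$. Conversely, every distribution with the first three properties arises locally from a section, by the Frobenius theorem.

## III. Unconstrained Mechanical Systems

**Definition 2.** A *system* consists of a Riemannian metric $\langle\cdot,\cdot\rangle$ on $Q$, a potential $P$, and a control codistribution $F\subset T^*Q$ of constant rank $m$, where $0<m<\dim Q$. It has *(broken) symmetry* if $G$ preserves the metric and $F$. It is *symmetric* if $G$ also preserves $P$.

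The *unactuated subbundle* $UQ$ consists of the vectors annihilated by $F$ and has rank $u=\dim Q-m$. Put $NQ=(UQ)^\perp$, and let $\nabla$ be the Levi-Civita connection. Along a curve, write
$$v=\dot q,\qquad a=\nabla_{\dot q}\dot q+\operatorname{grad}P,\qquad E_X=\langle X,a\rangle .$$
The curve is *feasible* if $a\in NQ$, that is, if $E_X=0$ for every $X\in\Gamma(UQ)$.

**Definition 3.** For a subbundle $U'\subseteq UQ$, let
$$\Delta(U')=\operatorname{span}\{X,\ \nabla_ZX:\ X\in\Gamma(U'),\ Z\in\Gamma(TQ)\}.$$
The *underactuation distribution* of [1], [3] is $\Delta=\Delta(UQ)$.

Let $D$, or a dot, denote the total time derivative, and let $X_i$ be a local frame of $UQ$. For $k\geq2$, the feasible $k$-jets form a manifold $\mathcal E^k$, cut out by the equations $D^jE_{X_i}=0$ with $j\le k-2$. These equations have independent differentials, as their highest derivatives show.

We write $\mathcal E$ for the space of feasible infinite jets. Its coordinates are $q$, the components of $v\in TQ$ and $a\in NQ$, and the derivatives of the components of $a$. Functions on $\mathcal E$ depend on finitely many coordinates. *Generic* means belonging to an open dense set.

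**Proposition 1 (Linearized Dynamics).** *Let $X\in\Gamma(UQ)$ and $Y\in\Gamma(TQ)$. Vary a feasible curve along the field $f(t)Y$. The variation of $E_X$ is $L(X,Y)f$, where*
$$L(X,Y)=A(X,Y)D^2+B(X,Y)D+C(X,Y)$$
*and, with $\mathcal R$ the curvature tensor,*
$$
\begin{aligned}
A&=\langle X,Y\rangle,\qquad B=2\langle X,\nabla_vY\rangle,\\
C&=\langle\nabla_YX,a\rangle+\operatorname{Hess}P(X,Y)
+\big\langle X,\ \nabla_{a-\operatorname{grad}P}Y+\nabla^2_{v,v}Y+\mathcal R(Y,v)v\big\rangle .
\end{aligned}\tag{1}
$$
*For functions $h,h'$ on $Q$,*
$$L(hX,h'Y)=h\,L(X,Y)\circ h'.\tag{2}$$
*Given subbundles $U'\subseteq UQ$ and $H'\subseteq TQ$, the coefficients $A$ and $B$ vanish on $\Gamma(U')\times\Gamma(H')$ if and only if $H'\perp\Delta(U')$. In that case $C$ is tensorial on $U'\times H'$.*

*Proof.* The variation of $E_X$ along a field $Z$ is
$$\langle\nabla_ZX,a\rangle+\langle X,\nabla_t^2Z+\mathcal R(Z,v)v+\nabla_Z\operatorname{grad}P\rangle .$$
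Setting $Z=fY$ gives (1). Equation (2) follows from the definition, because $E_X=0$ on the curve. If $A$ vanishes identically, metric compatibility gives
$$B(X,Y)=-2\langle\nabla_vX,Y\rangle .\tag{3}$$
This proves the equivalence, and tensoriality follows from (2). ∎

We identify one-forms on $Q$ with functions linear in $v$, so $B$ is a one-form. If $v$ has weight one and $a$ has weight two, then $C$ has only terms of weights zero and two.

The functions we meet are polynomial or rational in the jet coordinates, with coefficients smooth in $q$. Any nonempty open subset of $Q$ can be shrunk so that such a function either vanishes identically or is a nonzero polynomial or rational function over every point. We write "$\neq0$" for the second alternative. It implies that the function is nonzero at generic jets.

### A. Example Systems

**Example 1 (A Symmetric Family).** Let $S\subseteq\mathbb R^2$ be open, and let $G=\mathbb R^4$ translate $(x,z)$ in $Q=\{(x,z,s)\}=\mathbb R^2\times\mathbb R^2\times S$. Take the Lagrangian and forces
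$$\tfrac12|\dot x|^2+\tfrac12|\dot z|^2+\tfrac12|\dot s-\dot x|^2+W(s,\dot s,\dot x,\dot z),\qquad F=\operatorname{span}\{dz_i,\ ds_i-dx_i\}.$$
The fields $X_i=\partial_{x_i}+\partial_{s_i}$ span $UQ$, and the functions $E_i=E_{X_i}$ are
$$E_i=\ddot x_i+D\Big(\frac{\partial W}{\partial\dot x_i}+\frac{\partial W}{\partial\dot s_i}\Big)-\frac{\partial W}{\partial s_i}.\tag{4}$$
We will choose $W$ in five ways.

**Example 2 (Quadrotor with Slung Load).** A load of mass $m_L$ at $x\in\mathbb R^3$ hangs by a taut cable from the center of mass $x'=x+ln$ of a quadrotor, where $n\in\mathbb S^2$. The quadrotor has mass $m_Q$, attitude $R$, three control torques, and thrust along $n'=Re_3$. The group $\mathbb R^3\times\mathbb S^1$ acts by translation and by rotation of the vehicle about $n'$, so $S=\mathbb S^2\times\mathbb S^2$. Feasibility means
$$\zeta\cdot T=0\quad(\zeta\perp n),\qquad \zeta'\cdot T'=0\quad(\zeta'\perp n'),\tag{5}$$
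where $T=m_L(\ddot x+ge_3)$ and $T'=T+m_Q(\ddot x'+ge_3)$. The first pair of equations comes from displacing the load with the vehicle held fixed. The second comes from translating both.

**Example 3 (Spatial Rocket).** A rigid body of mass $\mu$ moves on $Q=SE(3)$ in an arbitrary potential. In body coordinates $p$ centered at the center of mass, let $\Lambda=\int pp^{\mathsf T}d\mu$. We assume that $\Lambda$ is positive definite, meaning that the mass is not confined to a plane. The inertia tensor is $J=(\operatorname{tr}\Lambda)I-\Lambda$.

The inputs are an arbitrary force at the body point $-de_3$, where $d\ne0$, and a torque about $e_3$. In terms of linear and angular body velocities,
$$UQ=\{(d\,\xi\times e_3,\ \xi):\ \xi\perp e_3\}.$$
An axisymmetric body has broken symmetry under $\mathbb R^3\times\mathbb S^1$. It therefore passes the dimension count $\dim G=m$ of [1].

## IV. Geometric Flat Outputs

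**Definition 4.** A *configuration output* is a submersion $y$ from an open subset of $Q$ to an $m$-manifold. We put $HQ=\ker Ty$. The output is *flat at a feasible jet* if, for some $r\ge2$, there is a smooth local map $\Phi$ such that:

- $q=\Phi(y,\dot y,\dots,y^{(r)})$ at all nearby feasible jets;
- $\Phi$ sends every output curve with nearby jets to a feasible curve with that output.

We call $y$ a *flat output* if it is flat at generic feasible jets. It has *order at most $r$* if this $r$ can be used at generic jets. A *geometric flat output* is a flat output given by the group variables of a section.

A geometric flat output requires $\dim G=m$ [1, Theorem 1]. We assume this whenever we discuss sections, so that $\dim S=u$.

### A. The Linear Test

A square matrix of polynomials in $D$, with coefficients that are functions on $\mathcal E$, is *unimodular* if it has a two-sided inverse of the same kind near generic jets.

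**Lemma 1.**

*(a) A square matrix with a left inverse near generic jets is unimodular.*

*(b) A block triangular matrix with square diagonal blocks is unimodular if and only if those blocks are. A unimodular scalar has order zero. A matrix of order zero is unimodular if and only if its determinant is generically nonzero.*

*(c) Suppose that row $i$ of a unimodular matrix has order at most $d_i\geq0$, with some $d_i>0$. Then the matrix formed by the coefficients of $D^{d_i}$ in each row $i$ is singular.*

*Proof.* Work in an arbitrary open set of jets, and shrink it so that the leading coefficients encountered do not vanish. Orders of scalar operators then add under composition. Hence a scalar with a left inverse is a nonvanishing function.

(a) Euclidean division gives invertible row operations that make the matrix upper triangular. If $M$ is a left inverse of the result, the first diagonal entry has the left inverse $M_{11}$. That entry is therefore a nonvanishing function, and $M_{i1}=0$ for $i>1$. By induction, all diagonal entries are nonvanishing functions, so the matrix is invertible.

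(b) If $\begin{pmatrix}L_1&0\\ *&L_2\end{pmatrix}$ is invertible, then $L_2$ has a left inverse and is unimodular by (a). A column operation removes the off-diagonal block, so $L_1$ is unimodular too. The converse is back substitution, and induction handles more blocks. Finally, a matrix of functions that is singular on an open set annihilates a nonzero smooth vector on a smaller one, so it has no left inverse there.

(c) Call the operator $\mathbf L$. Where the coefficient matrix is nonsingular, a nonzero row $(M_i)$ multiplied by $\mathbf L$ has order $\max_i(\operatorname{ord}M_i+d_i)$. Every row of $\mathbf L^{-1}$ would then vanish in each position with $d_i>0$, which is impossible. ∎

For frames $X_i$ of $UQ$ and $Y_j$ of $HQ$, let $\mathbf L=(L(X_i,Y_j))$. By (2), its unimodularity does not depend on the frames. The next proposition specializes the standard test, and the known bound on the order of an inverse, to our setting [9], [10].

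**Proposition 2.** *A configuration output is flat if and only if $\mathbf L$ is unimodular. It then has order at most $r$ if and only if $\mathbf L^{-1}$ has order at most $r-2$. Its order is always at most $2u$.*

*Proof.* Complete $y$ to local coordinates $(s,y)$ and take $Y_j=\partial/\partial s_j$. The variation of $E=(E_{X_i})$ has the form $\mathbf L\,\delta s+\mathbf L'\delta y$, where $\mathbf L'$ has order at most two.

Suppose that $s=\phi(y,\dots,y^{(r)})$ on an open subset of $\mathcal E^r$. The defining equations of $\mathcal E^r$ have independent differentials, so at its points
$$d(s-\phi)=\sum_{j\le r-2}M_j\,d(D^jE)$$
for smooth matrices $M_j$. Evaluating on arbitrary variations with $\delta y=0$ gives $\big(\sum M_jD^j\big)\mathbf L=I$. Now apply Lemma 1(a).

Conversely, let $\mathbf L$ have a local inverse $M$ of order at most $r-2$. Tangent vectors to $\mathcal E$ are the formal solutions of the linearized equations. These are exactly
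$$\delta s=-M\mathbf L'\delta y,\qquad\delta y\ \text{arbitrary}.$$
Thus $(y,\dots,y^{(k)})$ is locally a submersion on $\mathcal E^k$ for each $k$. Since $M\mathbf L'$ has order at most $r$, the function $s$ is locally constant on the fibers of this submersion when $k=r$. Hence $s=\phi(y,\dots,y^{(r)})$. Substituting $\phi$ into $E$ gives a function of $(y,\dots,y^{(r+2)})$ whose pullback by a submersion vanishes. That function therefore vanishes locally, which proves flatness.

For the bound, fix $j$ and seek a row $M'$ of order at most $2u-2$ such that $M'\mathbf L$ vanishes outside position $j$. This imposes $(u-1)(2u+1)$ homogeneous linear equations on $u(2u-1)$ coefficients. There is one more unknown than there are equations, so a nonzero smooth solution exists near generic jets. Then $M'$ is a nonzero scalar operator times row $j$ of $M$, and that row has order at most $2u-2$. ∎

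**Corollary 1.** *A configuration output is flat of order at most two if and only if $HQ\perp\Delta$ and $\det(C(X_i,Y_j))$ is generically nonzero.*

*Proof.* An invertible operator has order zero exactly when its inverse does. Apply Propositions 1 and 2. ∎

For group variables, $(C(X_i,Y_j))$ is the Jacobian $\partial E/\partial s$. The hypotheses of [1, Theorem 2] thus describe exactly the geometric flat outputs of order at most two.

### B. Necessary and Sufficient Condition

**Definition 5.** A *staging* of a configuration output is a pair of strict flags of subbundles
$$0=U_0\subset\dots\subset U_p=UQ,\qquad HQ=H_0\supset\dots\supset H_p=0,$$
such that $\operatorname{rank}U_k+\operatorname{rank}H_k=u$ and $L$ vanishes on $\Gamma(U_k)\times\Gamma(H_k)$ for every $k$.

The *width* of stage $k$ is the rank of $U_k/U_{k-1}$. *Frames* for this stage are fields $X_i$ and $Y_j$ representing bases of $U_k/U_{k-1}$ and $H_{k-1}/H_k$. The *stage matrix* is $(L(X_i,Y_j))$.

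The stage matrix does not depend on the representatives. Every output has the *trivial staging*, with a single stage of width $u$.

**Definition 6.** A stage of any width has **Type I** on an open set if $H_{k-1}\perp\Delta(U_k)$ and $\det(C(X_i,Y_j))\neq0$ there.

A stage of width two has one of the following types if its matrix takes the stated form in suitable frames. Here $c_{ij}=C(X_i,Y_j)$, and $b,b_1,b_2,\beta,\ell$ are one-forms on $Q$. We require $b_1,b_2$ to be pointwise independent and $\beta,\ell$ to be nowhere zero.

**Type II.** With $L_{21}$ of positive order,
$$\begin{pmatrix}c_{11}&0\\ L_{21}&c_{22}\end{pmatrix},\qquad c_{11}c_{22}\neq0 .$$

**Type III.**
$$\begin{pmatrix}\ell b_1&\ell b_2\\ b_1D+c_{21}&b_2D+c_{22}\end{pmatrix},\qquad \rho:=b_1(c_{22}-\dot b_2)-b_2(c_{21}-\dot b_1)\neq0 .$$

**Type IV.**
$$\begin{pmatrix}b_1D+c_{11}&\ell b_1\\ b_2D+c_{21}&\ell b_2\end{pmatrix},\qquad \rho:=b_2c_{11}-b_1c_{21}\neq0 .$$

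**Type V.** With $\kappa=c_{11}/\beta$,
$$\begin{pmatrix}\beta D+c_{11}&\beta\ell\\ D^2+bD+c_{21}&\ell D+c_{22}\end{pmatrix},\qquad \rho:=c_{21}-\dot\kappa-\kappa(b-\kappa)\neq0,$$
and in addition
$$\ell c_{11}+\beta\,(c_{22}-\dot\ell-b\ell)=0 .\tag{6}$$

Like the theorem of [1], each type combines structural identities with a regularity condition. The identities are polynomial in $(v,a)$, so by (1) they amount to finitely many equations on $Q$.

**Theorem 1 (Main Result).** *Let $y$ be a configuration output of a system, such as the group variables of a section, and fix a staging of $y$.*

*(a) If, near a generic point, every stage has one of Types I–V, then $y$ is a flat output.*

*(b) If $y$ is a flat output, then near a generic point every stage of width one has Type I, and every stage of width two has exactly one of Types I–V.*

*The condition in (a) is therefore necessary and sufficient when all widths are at most two. In particular, when $\dim S\le2$, it characterizes the sections that give geometric flat outputs. Each of the five types occurs for a symmetric system with $\dim S=2$.*

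*Proof.* In frames adapted to the staging, $\mathbf L$ is block triangular with the stage matrices on its diagonal. By Proposition 2 and Lemma 1(b), $y$ is flat exactly when every stage matrix is unimodular. Proposition 1 and Lemma 1(b) show that Types I and II are unimodular, and that a unimodular stage of width one has Type I near generic points.

Now consider a stage of width two, with entries
$$L_{ij}=a_{ij}D^2+b_{ij}D+c_{ij}.$$
Assuming that it is unimodular, we show that every nonempty open set can be shrunk to one on which the stage has a listed type. We shrink whenever needed to make ranks constant. The reductions for Types III–V use only generically invertible row and column operations, so they also prove that these types are unimodular.

Lemma 1(c), with $(d_1,d_2)=(2,2)$, gives $\det(a_{ij})=0$.

*Case 1: $(a_{ij})$ has rank one.* Choose frames with $a_{21}=1$ and all other $a_{ij}=0$. Lemma 1(c), with $(d_1,d_2)=(1,2)$, gives $b_{12}=0$. If $c_{12}=0$, the matrix is triangular and has Type II by Lemma 1(b).

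Suppose that $c_{12}\ne0$, and put $\beta=b_{11}$, $\ell=b_{22}$, and $b=b_{21}$. Using $c_{12}$ as a pivot, we see that the matrix is unimodular exactly when
$$\Sigma=L_{21}-L_{22}\circ c_{12}^{-1}\circ L_{11}$$
is a generically nonzero function. The coefficient of $D^2$ in $\Sigma$ is $1-\beta\ell/c_{12}$. Hence $c_{12}=\beta\ell$, and $\beta,\ell\neq0$.

Set $\kappa=c_{11}/\beta$ and $\lambda=(c_{22}-\dot\ell)/\ell$. Since $(\ell D+c_{22})\circ\ell^{-1}=D+\lambda$, we obtain
$$
\begin{aligned}
\Sigma&=D^2+bD+c_{21}-(D+\lambda)\circ(D+\kappa)\\
&=(b-\kappa-\lambda)D+c_{21}-\dot\kappa-\kappa\lambda .
\end{aligned}
$$
The coefficient of $D$ vanishes exactly when (6) holds, and then $\Sigma=\rho$. This is Type V.

*Case 2: $(a_{ij})=0$.* By (2), the matrix of one-forms $(b_{ij})$ now transforms tensorially. If it vanishes, the stage has Type I. Otherwise, Lemma 1(c) with $(d_1,d_2)=(1,1)$ gives
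$$b_{11}b_{22}=b_{12}b_{21}.$$

At each point of $Q$, this forces the rows or the columns of $(b_{ij})$ to be linearly dependent over $\mathbb R$. Indeed, if one entry vanishes, so does a whole row or column. If none vanishes, unique factorization makes $b_{11}$ proportional to $b_{12}$ or to $b_{21}$, and cancellation gives the claim. After shrinking, the linear relations have constant rank and can be absorbed into smooth frames. Three possibilities remain.

*Case 2a: both rows and columns are dependent.* Choose frames in which $b_{21}$ is the only nonzero $b_{ij}$. Lemma 1(c), with $(d_1,d_2)=(0,1)$, gives $c_{12}=0$. The stage has Type II.

*Case 2b: only the rows are dependent.* Choose frames with $b_{11}=b_{12}=0$. The forms $b_j=b_{2j}$ are independent. Lemma 1(c), with $(d_1,d_2)=(0,1)$, gives $c_{11}b_2=c_{12}b_1$.

Take $b_1,b_2$ as two of the linear coordinates on velocities. The identity then shows that $c_{1j}=\ell b_j$ for a polynomial $\ell$ with smooth coefficients. Since $c_{1j}$ has only weights zero and two, $\ell$ has weight one and is a one-form. It is nonzero because a unimodular matrix has no zero row.

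Subtracting $D\circ\ell^{-1}$ times the first row from the second leaves
$$\begin{pmatrix}\ell b_1&\ell b_2\\ c_{21}-\dot b_1&c_{22}-\dot b_2\end{pmatrix}.$$
This has order zero and determinant $\ell\rho$. The stage has Type III.

*Case 2c: only the columns are dependent.* Choose frames with $b_{12}=b_{22}=0$. The forms $b_i=b_{i1}$ are independent. Replace the first row by $b_2$ times itself minus $b_1$ times the second, obtaining
$$\begin{pmatrix}b_2c_{11}-b_1c_{21}&b_2c_{12}-b_1c_{22}\\ b_2D+c_{21}&c_{22}\end{pmatrix}.$$
Lemma 1(c), with $(d_1,d_2)=(0,1)$, gives $b_2c_{12}=b_1c_{22}$. As in Case 2b, $c_{i2}=\ell b_i$ for a one-form $\ell$. The matrix is now triangular with diagonal entries $\rho$ and $\ell b_2$. The stage has Type IV.

To see that the types are distinct, call a nonvanishing combination of the $X_i$, with coefficients on $Q$, *algebraic* if its row has order zero. Define algebraic combinations of the $Y_j$ by their columns. In Type I, all combinations are algebraic. Type II has an algebraic $X$ and an algebraic $Y$, but not all combinations are algebraic. Type III has an algebraic $X$ and no algebraic $Y$, Type IV has the reverse, and Type V has neither.

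Example 1 below realizes all five types. ∎

**Remark 1.** The proof does not use symmetry. If the system is symmetric and the frames are invariant, then all the conditions are invariant and need only be checked over the image of $\sigma$.

### C. Finding the Section

For $X\in U_qQ$ and $Y\in N_qQ$, formula (3) defines a covector $B(X,Y)$ that depends only on these two vectors. Set
$$K_X=\{Y\in N_qQ:\ B(X,Y)=0\},\qquad\text{so that}\qquad\Delta_q^\perp=\bigcap_XK_X .$$

**Definition 7.** A nonzero $X\in U_qQ$ is *exceptional* if some nonzero $Y\in K_X$ satisfies $\nabla_YX\in U_qQ$ and $\operatorname{Hess}P(X,Y)=0$.

This does not depend on how $X$ is extended to a section of $UQ$, and it involves no output.

**Theorem 2.** *Let $u=2$, and let $y$ be a configuration flat output with the trivial staging.*

*(a) At a generic point of the domain of $y$, either $\Delta\ne TQ$ or there is an exceptional vector.*

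*Suppose further that $\dim K_X\le1$ for all $X\ne0$. Then the following hold near generic points.*

*(b) If $\Delta\neq TQ$, then $y$ has Type II or IV, and $HQ$ is uniquely determined by the system.*

*(c) If $\Delta=TQ$, then $y$ has Type V, the field $X_1$ is exceptional, and $HQ$ is uniquely determined by the system and the line field spanned by $X_1$.*

*In both cases $HQ$ is computed from these data without integration.*

*Proof.* (a) In Types I, II, and IV, the second column has order zero, so $Y_2\in\Delta^\perp$. In Types III and V, we have $Y_2\in NQ$ and $B(X_1,Y_2)=0$ identically. Formula (1) then reduces to
$$c_{12}=\langle\nabla_{Y_2}X_1,a\rangle+\operatorname{Hess}P(X_1,Y_2)+(\text{a quadratic form in }v).$$
In both types, $c_{12}$ is a product of one-forms. The first two terms must therefore vanish for every $a\in NQ$, so $X_1$ is exceptional.

For the remaining parts, note that Types I and III have $HQ\subseteq K_{X_1}$. The rank hypothesis excludes them.

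(b) Here $K_X=\Delta^\perp$ is a line for every $X\ne0$. Type V is excluded because it has $Y_2\in K_{X_1}\setminus\Delta^\perp$. So $Y_2$ spans $\Delta^\perp$. Consider the tensorial map $X\mapsto C(X,Y_2)$.

In Type II, its kernel is spanned by $X_1$, and $HQ\subseteq\Delta(\operatorname{span}X_1)^\perp$. The latter space meets $X_2^\perp$ in $K_{X_1}$, so it has dimension at most two and equals $HQ$.

In Type IV, the map is injective, so the system itself distinguishes the two types. Up to scale, $\ell$ is the greatest common divisor of $c_{12}$ and $c_{22}$. The equations
$$Y_1\in NQ,\qquad B(X_i,Y_1)=c_{i2}/\ell\quad(i=1,2)$$
determine $Y_1$ up to scale and modulo $\Delta^\perp$. They therefore determine $HQ$.

(c) By the proof of (a), only Type V remains and $X_1$ is exceptional. The field $Y_2$ spans $K_{X_1}$. We have $\ell=B(X_2,Y_2)$ and $\beta=C(X_1,Y_2)/\ell$. By (3),
$$\langle X_1,Y_1\rangle=0,\qquad\langle X_2,Y_1\rangle=1,\qquad-2\langle\nabla_vX_1,Y_1\rangle=\beta(v)\quad\text{for all }v .$$
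Two solutions $Y_1$ differ by an element of $K_{X_1}$. Rescaling $X_1$ or $Y_2$ leaves the solutions unchanged, and changing the complement $X_2$ only rescales them. Thus $\operatorname{span}\{Y_1,Y_2\}$ is determined. ∎

**Remark 2.** The conditions in Definition 7 are linear in $Y\in N_qQ$, with coefficients linear in $X$. For $u=2$, the exceptional lines are therefore the common zeros of binary forms of degree $m$. Either every line in $U_qQ$ is exceptional or at most $m$ lines are. Thus (b) leaves at most one local candidate for $HQ$, and (c) leaves at most $m$ unless every line is exceptional. A candidate gives a local geometric flat output exactly when it is a flat principal connection and passes the test of Theorem 1.

We now return to arbitrary $u$. Let $0=U_0\subset\dots\subset U_p=UQ$ be a flag of invariant subbundles. Put $u_k=\operatorname{rank}U_k$ and $K_k=\Delta(U_k)^\perp$, so that $K_1\supseteq\dots\supseteq K_p$. Take a frame $X_i$ of $UQ$ whose first $u_k$ members span $U_k$.

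**Theorem 3.** *Consider a system with (broken) symmetry and $\dim G=m$. Suppose that:*

1. *each $K_k$ is an involutive subbundle, and $T\pi(K_k)$ has rank $u-u_{k-1}$;*
2. *$C$ vanishes on $U_k\times K_{k+1}$ for $k<p$.*

*Then the following are equivalent at any $q_0\in Q$.*

*(i) The group variables of some local section have, near $q_0$, a staging with the flag $(U_k)$ and with all stages of Type I. In particular, they are a flat output near $q_0$.*

*(ii) There are vectors $Y_1,\dots,Y_u\in T_{q_0}Q$ projecting to a basis of $T_{\pi(q_0)}S$ such that, for each $k$, we have $Y_j\in K_k$ for $u_{k-1}<j\le u_k$ and*
$$\det\big(C(X_i,Y_j)\big)_{u_{k-1}<i,j\le u_k}$$
*is a nonzero polynomial in $(v,a)$.*

*Proof.* Given (i), evaluate the frames of the stages at $q_0$ to obtain (ii).

Assume (ii). Each $K_k$ is invariant, because $G$ acts by isometries preserving $U_k$. Hence the distributions $\mathcal D_k=T\pi(K_k)$ form an involutive flag on $S$. Choose coordinates centered at $\pi(q_0)$ with
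$$\mathcal D_k=\operatorname{span}\{\partial_{s_j}:j>u_{k-1}\}.$$
After a block triangular linear change, we also have $\partial_{s_j}=T\pi(Y_j)$ at the origin.

For $u_{k-1}<j\le u_k$, extend $Y_j$ to a section of $K_k$ that projects to $\partial_{s_j}$, and let $\varphi^j$ be its flow. Then
$$\sigma(s)=\varphi^u_{s_u}\circ\dots\circ\varphi^1_{s_1}(q_0)$$
is a local section with $T_0\sigma(\partial_{s_j})=Y_j(q_0)$.

If only the $s_j$ with $j>u_{k-1}$ vary, then $\sigma(s)$ stays in one leaf of $K_k$. Let $H_{k-1}$ be the lift of $\mathcal D_k$ to the canonical flat connection of $\sigma$, and let $H_p=0$. By invariance, $H_{k-1}\subseteq K_k$. Proposition 1 and hypothesis 2 show that these flags form a staging whose stage matrices have order zero. Their determinants are nonzero over $q_0$ by tensoriality of $C$, and hence over a neighborhood. Theorem 1(a) gives flatness. ∎

**Remark 3.** A natural flag is obtained by starting from $UQ$ and setting $U_{k-1}=\{X\in U_k: C(X,K_k)=0\}$. If this recursion has constant ranks, is invariant, and reaches zero, then hypothesis 2 holds automatically.

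We now return to the examples.

**Example 1 (continued).** The table lists five choices of $W$ and the resulting equations (4). The stated domains make the kinetic energy positive definite, and each system is symmetric.

| Type | $W$ | $w$ | $S$ | $E_1-\ddot x_1$ | $E_2-\ddot x_2$ |
|---|---|---|---|---|---|
| I | $-\frac12(s_1^2+s_2^2)$ | | $\mathbb R^2$ | $s_1$ | $s_2$ |
| II | $\frac12\dot s_2^2-s_1s_2$ | | $\mathbb R^2$ | $s_2$ | $\ddot s_2+s_1$ |
| III | $\dot x_2w$ | $e^{s_1}(\dot z_1+s_2\dot z_2)$ | $e^{2s_1}(1+s_2^2)<1$ | $-\dot x_2w$ | $\dot w-e^{s_1}\dot x_2\dot z_2$ |
| IV | $w(\dot z_1+s_1\dot z_2)$ | $e^{s_2}(\dot s_1-\dot x_1)$ | $e^{2s_2}(1+s_1^2)<1$ | $-w\dot z_2$ | $-w(\dot z_1+s_1\dot z_2)$ |
| V | $\frac12s_1w^2-(s_1-1)s_2$ | $\dot s_2/s_1$ | $s_1>0$ | $\frac12w^2+s_2$ | $\dot w+s_1-1$ |

Take the section $x=z=0$, whose group variables are $(x,z)$, with the trivial staging. Varying $s$ gives the following data.

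- **I.** With $Y_j=\partial_{s_j}$, the matrix is the identity.
- **II.** With $(Y_1,Y_2)=(\partial_{s_2},\partial_{s_1})$, we have $L_{11}=L_{22}=1$, $L_{12}=0$, and $L_{21}=D^2$.
- **III.** With $Y_j=\partial_{s_j}$, we have $b_1=w$, $b_2=e^{s_1}\dot z_2$, $\ell=-\dot x_2$, and $\rho=\dot x_2b_2^2$.
- **IV.** With $Y_j=\partial_{s_j}$, we have $b_1=-e^{s_2}\dot z_2$, $b_2=-e^{s_2}(\dot z_1+s_1\dot z_2)$, $\ell=\dot s_1-\dot x_1$, and $\rho=-e^{s_2}w\dot z_2^2$.
- **V.** With $(Y_1,Y_2)=(s_1\partial_{s_2},\partial_{s_1})$, we have $\beta=w$, $\ell=-w/s_1$, and $b=\dot s_1/s_1$. Also $c_{11}=wb+s_1$, $c_{21}=\dot b$, and $c_{22}=\dot\ell+1$. Identity (6) holds, and $\rho=s_1(1-\ddot x_2)/w^2$ on feasible jets.

This proves the last assertion of Theorem 1.

In the fifth system, $z$ decouples. Deleting it leaves the *variable-inertia system*, with four degrees of freedom and $G=\mathbb R^2$. The identity
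$$DE_1-wE_2=x_1^{(3)}+w(1-\ddot x_2)$$
yields
$$w=\frac{x_1^{(3)}}{\ddot x_2-1},\qquad s_1=1-\ddot x_2-\dot w,\qquad s_2=-\ddot x_1-\tfrac12w^2 .\tag{7}$$
Conversely, (7) implies $\dot s_2=s_1w$ and $E_1=E_2=0$, for any curve $x$ with $\ddot x_2\neq1$ and $s_1>0$. The globally defined output $x$ is therefore flat even at the equilibrium $s=(1,0)$.

For this system, $NQ$ is spanned by $Y=\partial_{s_1}$ and $Y'=s_1\partial_{s_2}-\partial_{x_2}$, and
$$B(X_1,Y)=0,\qquad B(X_1,Y')=w,\qquad B(X_2,Y)=-w/s_1 .$$
Hence $\Delta=TQ$. A last stage of Type I would require $0\ne H_{p-1}\perp\Delta$. So no configuration output of this system, on any open set, is built from orthogonal stages.

**Example 2 (continued).** On feasible jets, write $T=\tau n$ and $T'=\tau'n'$. The tension $\tau$ and the thrust $\tau'$ are nonzero polynomials. Let $U_1$ correspond to the first pair of equations in (5), and let $U_2=UQ$.

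Under a variation $\delta x=fY_x$, the terms of $\delta(\zeta\cdot T)$ containing derivatives of $f$ are $m_L\zeta\cdot(\ddot fY_x+2\dot f\dot Y_x)$. They vanish for all $\zeta\perp n$ only if $Y_x=\lambda n$ and $\lambda\dot n=0$ for every velocity, which forces $Y_x=0$. The same argument applies to the second pair. Thus
$$K_1=\{\delta x=0\},\qquad K_2=\Delta^\perp=\{\delta x=0,\ \delta n=0\}.$$
Since $T\pi(K_2)$ has rank two and $\dim S=4$, there is no orthogonal section.

Take any local section on which $x=0$, and put $H_1=HQ\cap K_2$. The first pair of equations does not involve $R$, so this defines a staging. Its stage matrices are the pairings $-\tau\,\zeta\cdot\delta n$ and $-\tau'\,\zeta'\cdot\delta n'$, both of Type I. Theorem 1 recovers the known flat output consisting of load position and yaw [11].

A chain of masses at $x_1,\dots,x_n$, joined by springs of stiffnesses $k_j>0$ and forced at $x_n$, is similar. For $y=x_1$, take $U_j=\operatorname{span}\{\partial_1,\dots,\partial_j\}$ and $H_j=\operatorname{span}\{\partial_{j+2},\dots,\partial_n\}$. The stage matrices are the constants $-k_j$, while $\Delta^\perp=\operatorname{span}\{\partial_n\}$. These are the two cataloged systems that [1] left outside its theorem.

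**Example 3 (continued).** Take left-invariant fields $X=(\zeta,\xi)$ in $UQ$ and $Y=(\nu,\omega)$ in $NQ$. Let $\Omega$ be the angular part of $v$. The kinetic metric is induced by the positions of the body's particles in $L^2(d\mu;\mathbb R^3)$. Therefore
$$\tfrac12B(X,Y)=\int(\zeta+\xi\times p)\cdot\big(\Omega\times(\nu+\omega\times p)\big)\,d\mu=\Omega\cdot t_\xi(Y),$$
where $t_\xi(Y)=\mu\,\nu\times\zeta+\Lambda(\omega\times\xi)$.

Given $X\ne0$, rescale it and rotate the body axes about $e_3$ so that $\xi=e_1$ and $\zeta=-de_2$. Membership of $Y$ in $NQ$ means $\mu d\,\nu_1=-(J\omega)_2$ and $\mu d\,\nu_2=(J\omega)_1$. So $(\nu_3,\omega)$ are coordinates on $N_qQ$, and
$$t_\xi(Y)=\begin{pmatrix}\mu d\,\nu_3+\Lambda_{12}\omega_3-\Lambda_{13}\omega_2\\ \Lambda_{22}\omega_3-\Lambda_{23}\omega_2\\ \Lambda_{11}\omega_2-\Lambda_{12}\omega_1\end{pmatrix}.$$
This map restricts to an isomorphism from $\{\omega_1=0\}$ onto $\mathbb R^3$. Its third component equals $e_3\cdot(\Lambda\xi\times\omega)$.

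Suppose that $Y\in\Delta^\perp$. Then this third component vanishes for every $\xi\perp e_3$. Positive definiteness of $\Lambda$ gives $\omega_1=\omega_2=0$, and $t_\xi(Y)=0$ then gives $Y=0$. Hence $\Delta=TQ$.

Suppose next that $Y\in K_X$ and $\nabla_YX\in UQ$. By (3), $\omega\cdot t_\xi(Y')=0$ for all $Y'\in NQ$. Surjectivity gives $\omega=0$, and again $t_\xi(Y)=0$ gives $Y=0$. Hence no vector is exceptional.

By Theorem 2(a), the spatial rocket has no configuration flat output on any open set. This holds for every positive definite $\Lambda$, every $d\neq0$, and every potential.

## V. Discussion

Corollary 1 confirms the expectation of [1] that the geometric flat outputs missed by its theorem have higher order. Recursion on orthogonality accounts for some of them, including the slung load and the spring chain. Types III–V show that it does not account for all. The variable-inertia system shows that this remains true even if the section may be chosen freely and the output must be nonsingular at an equilibrium.

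That system also marks a difference between one and two unactuated degrees of freedom. For $u=1$, configuration flatness forces $\Delta\ne TQ$ at generic points [3]. For $u=2$ it does not, and Theorem 2(a) supplies the replacement. In particular, the absence of an orthogonal section, which is what the method of [8] searches for, does not rule out a geometric flat output.

Several limits remain. For stages of width at least three that are not of Type I, we have only the linear test of Proposition 2. Theorem 1 decides flatness for a given section, while finding a section requires the additional hypotheses of Theorems 2 and 3. The classification is local and generic, and it does not describe the singular set. Finally, the result for the rocket leaves open whether it has flat outputs that depend on velocities or inputs.

## VI. Conclusion

We have extended the sufficient condition of [1] to a necessary and sufficient one for shape spaces of dimension at most two, and for outputs in any dimension whose stages have width at most two. In dimension two, orthogonality is one of five possible types, each realized by a symmetric system. Because the list is exhaustive, it can be used both to certify flat outputs and to prove that a system has no configuration flat output.

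## References

[1] J. Welde, M. D. Kvalheim, and V. Kumar, "The role of symmetry in constructing geometric flat outputs for free-flying robotic systems," *IEEE Int. Conf. on Robotics and Automation*, 2023, pp. 12247–12253. arXiv:2209.11869.

[2] M. Fliess, J. Lévine, P. Martin, and P. Rouchon, "Flatness and defect of non-linear systems: introductory theory and examples," *Int. J. Control*, vol. 61, pp. 1327–1361, 1995.

[3] M. Rathinam and R. M. Murray, "Configuration flatness of Lagrangian systems underactuated by one control," *SIAM J. Control Optim.*, vol. 36, pp. 164–179, 1998.

[4] K. Sato and T. Iwai, "Configuration flatness of Lagrangian control systems with fewer controls than degrees of freedom," *Systems & Control Letters*, vol. 61, pp. 334–342, 2012.

[5] C. Knoll and K. Röbenack, "On configuration flatness of linear mechanical systems," *European Control Conference*, 2014.

[6] G. Hartl, C. Gstöttner, B. Kolar, and M. Schöberl, "Exact linearization of minimally underactuated configuration flat Lagrangian control systems by quasi-static feedback of classical states," arXiv:2310.13371.

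[7] G. Hartl, *Structural Properties and Control of Flat Systems: Quasi-Static Feedback Linearization and Triangular Forms*, dissertation, Johannes Kepler University Linz, 2026. arXiv:2612.43368.

[8] J. Welde and V. Kumar, "Towards automatic identification of globally valid geometric flat outputs via numerical optimization," arXiv:2305.09442.

[9] E. Aranda-Bricaire, C. H. Moog, and J.-B. Pomet, "A linear algebraic framework for dynamic feedback linearization," *IEEE Trans. Automatic Control*, vol. 40, pp. 127–132, 1995.

[10] J. Lévine, "On necessary and sufficient conditions for differential flatness," *Applicable Algebra in Engineering, Communication and Computing*, vol. 22, no. 1, 2011. arXiv:math/0605405.

[11] K. Sreenath, N. Michael, and V. Kumar, "Trajectory generation and control of a quadrotor with a cable-suspended load: a differentially-flat hybrid system," *IEEE Int. Conf. on Robotics and Automation*, 2013.
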